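# Hidden Markov models with a large alphabet: the exact cost of the reduction to dimension 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is lost when the observation sequence of a hidden Markov model is replaced by its table of consecutive pairs, for large alphabets and weak signals. The hidden chain is stationary and satisfies a Doeblin condition, the law $q$ of one observation is known, and the emission laws lie within a factor $1\pm\varepsilon$ of $q$. With $N$ letters and $n$ observations, the regime is $\varepsilon\to0$, $n\varepsilon^4\asymp N$, $\log n=o(N)$.

We prove that the sequence is equivalent to a family of Gaussian matrix observations, one for each lag, and that the table of consecutive pairs is equivalent to the first matrix alone. The equivalence concerns the mutual information under every prior and the quadratic risk of every estimator of the pair laws. In this sense the pair tables at lags $1,\dots,h$ lose nothing as $h\to\infty$. For two hidden states with a given second eigenvalue $\lambda$, consecutive pairs have efficiency exactly $1-\lambda^2$. Finally, for any fixed number of states, we compute the asymptotic minimax risk of both experiments, assuming that the transition matrix and the Gram matrix of the emissions are known and that the signal satisfies a stronger smallness condition.

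## 1. Introduction

### 1.1. Background

In a hidden Markov model (HMM), an unobserved Markov chain $(X_t)$ on $\{1,\dots,m\}$, with transition matrix $P$, emits conditionally independent signals $Y_t$ of law $q_{X_t}$. The likelihood theory goes back to Baum and Petrie [2] (1966). Every evaluation of the likelihood reads the whole sequence $Y_{[0,n]}=(Y_0,\dots,Y_n)$, which has led to methods based on short summaries. Rydén [16] (1994) used short blocks. Huang, Fu and Sidiropoulos [10] (2018) used consecutive pairs, and Mattila et al. [14] (2020) added non-consecutive pairs.

Hu, Wang and Wu [9] (2023) keep only
$$L_n^{Y,2}=\frac1n\sum_{t=1}^n\delta_{(Y_{t-1},Y_t)}.$$
Their maximum entropy estimator (MEE) minimizes the relative entropy $H(L_n^{Y,2}|Q_\theta^{Y,2})$, where $Q_\theta^{Y,2}$ is the law of $(Y_0,Y_1)$. They call $L_n^{Y,2}$ asymptotically sufficient because, under their assumptions, its limit identifies $\theta$.

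### 1.2. Motivation

Identifiability does not say how much information survives the reduction. This matters most when the number $N$ of letters is large, so that the data barely suffice to learn the emissions.

The known results give orders of magnitude. For two symmetric, well separated states, Huang, Kakade, Kong and Valiant [11] (2018) showed that order $N$ observations are necessary, and are enough for an algorithm built mainly on pair counts. Abraham, Gassiat and Naulet [1] (2023) found the minimax rates for two weakly separated states, up to constants depending on $N$. Sanders, Proutière and Yun [17] (2020) treated block Markov chains, where the observations are themselves Markov. The cost of the reduction is a constant factor, which results of this kind cannot detect.

There is also a specific difficulty. The table $L_n^{Y,2}$ is a directed multigraph and the sequence is one of its Eulerian trails. The likelihood of the table is a sum over all these trails, so it could retain information on lags greater than one. It retains all of it when no letter is repeated.

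### 1.3. Objective

Under the assumptions of Section 2 and in the regime of the abstract, we prove the following.

1. For every prior, the sequence carries the same information, up to $o(N)$, as Gaussian observations of its pair laws at all lags. The table $L_n^{Y,2}$ carries the same information as the Gaussian observation at lag one (Theorem 3.1). The bounds are non-asymptotic, the transition matrix may be unknown, and the constants do not depend on $m$.
2. The same equivalences hold for the quadratic risk of estimating the pair laws, estimator by estimator and uniformly in the parameter (Section 4).
3. In the setting of Section 5, which allows any fixed number of states and non-reversible chains, the minimax risks are given by an explicit matrix equation (Theorem 5.1).

Replacing discrete data by Gaussian data through Lindeberg's method is familiar for independent observations: see Chatterjee [4], Korada and Montanari [12], Deshpande, Abbe and Montanari [6], and Krzakala, Xu and Zdeborová [13]. We adapt it to one dependent sequence. The main new step is the control of the sum over Eulerian trails. It builds on the description of a path by its lists of successors, as in Whittle [18] and Zaman [20], and on MacMahon's master theorem [3].

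The Gaussian model of Section 5 is the matrix tensor product model of Reeves [15]. We take its limiting free energy from Chen, Mourrat and Xia [5]. Spectral thresholds for related Gaussian models were found by Yang, Sen and Lu [19] (2026).

### 1.4. Organization

Section 2 gives the assumptions. Section 3 compares the informations and Section 4 the risks. The minimax risk is computed in Section 5 and illustrated in Section 6. Section 7 discusses the scope of the results. Three technical arguments are placed in the Appendix.

## 2. Assumptions and the pair tables

### 2.1. Notations

The alphabet $S$ has $N$ letters and carries a known probability $q>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q\otimes q)$, and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$, with $\mathcal F_{-1}$ trivial.

The parameter $\theta=(P,q_1,\dots,q_m)$ ranges over a Borel set $\Theta$. For a prior $\pi$ and an observation $D$, the mutual information of $\theta$ and $D$ is denoted by $I_\pi(D)$. Throughout, $n\ge2$.

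### 2.2. Assumptions

Every $\theta\in\Theta$ satisfies the following.

**(H1)** *For fixed $n_0$ and $\kappa>0$, there is a probability $\nu_0$ with $P^{n_0}(i,j)\ge\kappa\nu_0(j)$ for all $i,j$. The chain starts from its invariant law $\mu$.*

**(H2)** *The law of one observation is $q$, that is, $\sum_i\mu(i)q_i=q$.*

**(H3)** *We have $q_i=(1+f_i)q$ with $|f_i|\le\varepsilon$.*

The constants $C$, $\rho\in(0,1)$ and those in $O(\cdot)$ depend only on $(n_0,\kappa)$ until Section 5. We assume that $\varepsilon$ is smaller than a constant of the same kind. By (H1),
$$\|vP^k\|_1\le C\rho^k\|v\|_1\qquad\text{whenever }\textstyle\sum_iv(i)=0.\tag{2.1}$$

For asymptotic statements we use the regime

**(R)** *$N\to\infty$, $\varepsilon\to0$, $n\varepsilon^4\asymp N$ and $\log n=o(N)$.*

### 2.3. Pair tables and Gaussian experiments

For $k\ge1$ put
$$g_k^\theta(a,b)=\frac{\mathbb P_\theta(Y_0=a,Y_k=b)}{q(a)q(b)}-1=\sum_{i,j}\mu(i)f_i(a)P^k(i,j)f_j(b).$$
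This function is $q$-centered in each variable, and
$$|g_k^\theta|\le\varepsilon^2\min(1,C\rho^k).\tag{2.2}$$
The *pair table at lag $k$* is
$$\mathsf N_k(a,b)=\#\{k\le t\le n:(Y_{t-k},Y_t)=(a,b)\},$$
so that $L_n^{Y,2}=\mathsf N_1/n$. It determines, for every $\eta\in\Theta$,
$$\ell_{k,\eta}=\sum_{t=k}^n\log\big(1+g_k^\eta(Y_{t-k},Y_t)\big).$$
Up to a term free of $\eta$, $\ell_{1,\eta}$ equals $-nH(L_n^{Y,2}|Q_\eta^{Y,2})$, the criterion of the MEE.

For $1\le h\le\infty$ and real $n>0$, the *Gaussian experiment* $\mathcal G_n^h$ consists in observing
$$\sqrt n\,g_k^\theta+W_k,\qquad 1\le k\le h,$$
where the $W_k$ are independent standard Gaussian vectors of $L^2(q\otimes q)$. When $\theta$ is true, the log-likelihood ratio of $\eta$ against pure noise at lag $k$ is
$$\tilde\ell_{k,\eta}=n\alpha_k(\eta)+\sqrt n\langle W_k,g_k^\eta\rangle,\qquad \alpha_k(\eta)=\langle g_k^\theta,g_k^\eta\rangle-\tfrac12\|g_k^\eta\|^2 .$$
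The lags above $h$ add at most $\frac n2\sup_\theta\sum_{k>h}\|g_k^\theta\|^2$ to the mutual information. In particular $I_\pi(\mathcal G_n^\infty)\le Cn\varepsilon^4$. Thus (R) is the regime of a bounded amount of information per letter.

### 2.4. The predictor

**Lemma 2.1.** *Write $\mathbb P_\theta(Y_t=y|\mathcal F_{t-1})=q(y)(1+u_t(y))$. Then $|u_t|\le C\varepsilon^2$ and*
$$u_t(y)=\sum_{k=1}^tg_k^\theta(Y_{t-k},y)+O(\varepsilon^3).$$

*Proof.* Let $\mu+v_t$ be the law of $X_t$ given $\mathcal F_{t-1}$. Then $u_t=\sum_iv_t(i)f_i$ and $|u_t|\le\varepsilon$. Bayes' formula gives $v_{t+1}=(v_t+e_t)P$, where
$$e_t(i)=(\mu(i)+v_t(i))\,\frac{f_i(Y_t)-u_t(Y_t)}{1+u_t(Y_t)}.$$
The vector $e_t$ has sum zero and $\|e_t\|_1\le4\varepsilon$. Since $v_t=\sum_{k=1}^te_{t-k}P^k$, (2.1) yields $\|v_t\|_1\le C\varepsilon$ and $|u_t|\le C\varepsilon^2$.

Consequently $e_t-(\mu(i)f_i(Y_t))_i$ has sum zero and $\ell^1$-norm $O(\varepsilon^2)$. Insert this in the expression of $v_t$ and use (2.1) again. ∎

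## 3. The information in the sequence and in its pair tables

### 3.1. The equivalence theorem

Put $\Delta=(n\varepsilon+1)\varepsilon^4$. We consider three observations $D$, each with a number of lags $h$, a Gaussian experiment $\mathcal G_n$ and an error term $\Delta_D$.

| Case | $D$ | $h$ | $\mathcal G_n$ | $\Delta_D$ |
|---|---|---|---|---|
| (a) | $Y_{[0,n]}$ | $\infty$ | $\mathcal G_n^\infty$ | $\Delta$ |
| (b) | $(\mathsf N_1,\dots,\mathsf N_h)$ | finite | $\mathcal G_n^\infty$ | $\Delta+n\sup_\theta\sum_{k>h}\Vert g_k^\theta\Vert^2$ |
| (c) | $L_n^{Y,2}$ | $1$ | $\mathcal G_n^1$ | $\Delta+\log n+\varepsilon^2N\log(1+n/N)$ |

Under (R) we have $\Delta_D=o(N)$, provided that $h\to\infty$ in case (b).

**Theorem 3.1.** *Assume (H1)–(H3). In each of the three cases and for every prior $\pi$,*
$$|I_\pi(D)-I_\pi(\mathcal G_n)|\le C\Delta_D .$$
*Moreover, the probability $\pi^{ME}(d\eta)\propto\exp(\sum_{k\le h}\ell_{k,\eta})\,\pi(d\eta)$ approximates the true posterior:*
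$$\mathbb E\,H\big(\pi(\cdot|D)\,\big|\,\pi^{ME}\big)\le C\Delta_D .$$

### 3.2. Gaussian approximation of the 2-dimensional relative entropy

The first ingredient is proved in Appendix 8.1.

**Proposition 3.2.** *For every $\theta$, every finite positive measure $\pi\neq0$ on $\Theta$ and all weights $w_k\in[0,2]$,*
$$\Big|\mathbb E_\theta\log\int e^{\sum_kw_k\ell_{k,\eta}}\pi(d\eta)-\mathbb E_\theta\log\int e^{\sum_kw_k\tilde\ell_{k,\eta}}\pi(d\eta)\Big|\le C\Delta .$$

### 3.3. The contiguous table and the maximum entropy chain

Among stationary processes with pair law $Q_\theta^{Y,2}$, the one of largest entropy is the Markov chain with kernel
$$M(a,b)=q(b)\big(1+g_1^\theta(a,b)\big).$$
We compare the table of the HMM with this chain. Let $\tau=(Y_0,\mathsf N_1)$, and let $p_\theta(\tau)$ be its law under the HMM. For each possible value of $\tau$ put
$$\mathsf m(\tau)=\prod_a\frac{\big(\sum_b\mathsf N_1(a,b)\big)!}{\prod_b\mathsf N_1(a,b)!},\qquad M_\theta(\tau)=q(y_0)\prod_{a,b}M(a,b)^{\mathsf N_1(a,b)}.$$

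**Proposition 3.3.** *For every $\theta$,*
$$\sum_\tau\mathsf m(\tau)M_\theta(\tau)\le2(n+1),\tag{3.1}$$
$$\mathbb E_\theta\log\frac{p_\theta(\tau)}{\mathsf m(\tau)M_\theta(\tau)}\le C\varepsilon^2N\log(1+n/N).\tag{3.2}$$

*Proof.* **Step 1: proof of (3.1).** An *arrangement* of a table assigns to each letter $a$ an ordered list containing each $b$ exactly $\mathsf N_1(a,b)$ times. There are $\mathsf m(\tau)$ arrangements. Give weight $M(a,b)$ to each entry $b$ in the list of $a$, and multiply the weights.

Start at $y_0$. Repeatedly remove the first entry from the list of the current letter and move to it, until an empty list is reached. This produces a path of some length $j\le n$, ending at a letter $c$. In the remaining table, out-degree minus in-degree equals $\delta_c-\delta_{y_n}$, where $y_n$ is the end point determined by $\tau$. Since $c$ has no outgoing edge left, $c=y_n$. The remaining table is therefore *balanced*: its in-degrees and out-degrees agree.

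The path and the remaining lists determine $y_0$ and the original arrangement. With the initial weight $q(y_0)$, the paths of length $j$ have total weight 1. MacMahon's master theorem [3] states that the arrangements of balanced tables with $i$ edges have total weight equal to the coefficient of $z^i$ in
$$\det(\mathrm{Id}-zM)^{-1}=\exp\sum_{l\ge1}\frac{z^l}{l}\operatorname{tr}M^l .$$
Since $g_1^\theta$ is centered in each variable and bounded by $\varepsilon^2$, we have $0\le\operatorname{tr}M^l\le1+\varepsilon^{2l}$. The coefficients are thus at most those of $(1-z)^{-1}(1-\varepsilon^2z)^{-1}$, hence at most 2. Summing over $j$ gives (3.1).

**Step 2: sampling a trail.** Fix $\tau$ and build a random path from $y_0$ as follows. Suppose that $y_0,\dots,y_{t-1}=a$ have been chosen. Let $U_t(b)$ be the number of unused edges $a\to b$ of the table, let $d_t=\sum_bU_t(b)$, and put
$$p_t(b)=\mathbb P_\theta(Y_t=b\mid Y_{[0,t-1]}=y_{[0,t-1]}).$$
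Stop if $d_t=0$. Otherwise choose $y_t=b$ with probability
$$\frac1{Z_t}\frac{U_t(b)}{d_t}\frac{p_t(b)}{M(a,b)},\qquad Z_t=\sum_b\frac{U_t(b)}{d_t}\frac{p_t(b)}{M(a,b)} .$$
Along any sequence $y$ with table $\tau$, the product of the factors $U_t(y_t)/d_t$ is $1/\mathsf m(\tau)$. So this sequence is produced with probability
$$\frac{\mathbb P_\theta(Y_{[0,n]}=y)}{\mathsf m(\tau)M_\theta(\tau)\prod_tZ_t(y)} .$$
These probabilities sum to at most one, which means that
$$p_\theta(\tau)\,\mathbb E_\theta\Big[\prod_tZ_t^{-1}\,\Big|\,\tau\Big]\le\mathsf m(\tau)M_\theta(\tau).$$
By Jensen's inequality, the left side of (3.2) is at most $\sum_t\mathbb E_\theta\log Z_t\le\sum_t\mathbb E_\theta(Z_t-1)$.

**Step 3.** Along the observed sequence, the unused edges at time $t$ are exactly the future transitions. Using this, we show in Appendix 8.2 that
$$\big|\mathbb E_\theta[Z_t-1|\mathcal F_{t-1}]\big|\le\frac{C\varepsilon^2}{1+(n-t+1)q(Y_{t-1})}.\tag{3.3}$$
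Then (3.2) follows from
$$\sum_a\sum_{j=1}^n\frac{q(a)}{1+jq(a)}\le\sum_a\log(1+nq(a))\le N\log(1+n/N).\qquad∎$$

### 3.4. Proof of Theorem 3.1

Write $\ell_\eta=\sum_{k\le h}\ell_{k,\eta}$ and
$$J=\mathbb E\Big[\ell_\theta-\log\int e^{\ell_\eta}\pi(d\eta)\Big],\qquad\theta\sim\pi .$$
Proposition 3.2, applied to $\pi$ and to $\delta_\theta$, gives $J=I_\pi(\mathcal G_n^h)+O(\Delta)$. Hence $J=I_\pi(\mathcal G_n)+O(\Delta_D)$ in all three cases. Since $D$ determines $\ell$,
$$I_\pi(D)-J=\mathbb E\,H\big(\pi(\cdot|D)\,\big|\,\pi^{ME}\big)\ge0 .$$
It remains to prove $I_\pi(D)\le J+C\Delta_D$.

Let $p_\theta$ denote the law of $D$. Suppose that a positive measure $\nu$ on the values of $D$ satisfies, for all $\theta$,
$$\log\int e^{\ell_\theta}d\nu\le K_1,\qquad\mathbb E_\theta\log\frac{p_\theta(D)}{\nu(D)e^{\ell_\theta}}\le K_2.\tag{3.4}$$
Then $\bar\nu=e^{-K_1}\nu\int e^{\ell_\eta}\pi(d\eta)$ has mass at most one, and so
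$$I_\pi(D)\le\mathbb E\log\frac{p_\theta(D)}{\bar\nu(D)}\le J+K_1+K_2 .$$

**Case (c).** Adding $Y_0$ to $D$ can only increase the information, so we may take $D=\tau$. Choose
$$\nu(\tau)=\mathsf m(\tau)\,q(y_0)\prod_{a,b}q(b)^{\mathsf N_1(a,b)}.$$
Then $\nu e^{\ell_\theta}=\mathsf mM_\theta$, and Proposition 3.3 gives (3.4) with $K_1+K_2\le C\Delta_D$.

**Case (a).** Choose $\nu=q^{\otimes(n+1)}$ and put
$$c_{jk}(a,b)=\sum_yq(y)g_j^\theta(a,y)g_k^\theta(b,y).$$
This function is centered in each variable and is $O(\rho^{j+k}\varepsilon^4)$.

Let $\ell^{(t)}$ be $\ell_\theta$ computed from $Y_{[0,t]}$. Then
$$\mathbb E_\nu\big[e^{\ell^{(t)}-\ell^{(t-1)}}\big|\mathcal F_{t-1}\big]=1+\sum_{j<k\le t}c_{jk}(Y_{t-j},Y_{t-k})+O(\varepsilon^6).$$
Changing one letter changes $\ell^{(t-1)}$ by $O(\varepsilon^2)$. Integrating first over $Y_{t-j}$, we obtain
$$\big|\mathbb E_\nu\big[e^{\ell^{(t-1)}}c_{jk}(Y_{t-j},Y_{t-k})\big]\big|\le C\rho^{j+k}\varepsilon^6\,\mathbb E_\nu e^{\ell^{(t-1)}}.$$
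By induction on $t$ we may take $K_1=Cn\varepsilon^6$.

Next, the chain rule and Lemma 2.1 give
$$\mathbb E_\theta\log\frac{p_\theta}{\nu}=\frac12\sum_{t=1}^n\sum_{j,k\le t}\mathbb E_\theta\,c_{jk}(Y_{t-j},Y_{t-k})+O(n\varepsilon^5)=\frac n2\sum_k\|g_k^\theta\|^2+O(\Delta).$$
The last step uses that two distinct observations have joint density $1+O(\varepsilon^2)$ with respect to $q\otimes q$. By Proposition 3.2 with $\pi=\delta_\theta$, the right side is $\mathbb E_\theta\ell_\theta+O(\Delta)$. So we may take $K_2=C\Delta$.

**Case (b).** By case (a),
$$I_\pi(D)\le I_\pi(Y_{[0,n]})\le I_\pi(\mathcal G_n^\infty)+C\Delta\le J+C\Delta_D.\qquad∎$$

## 4. The equivalence of the risks

### 4.1. Bayes risks

Fix a set $A$ of lags not exceeding $h$, and consider the loss
$$\sum_{k\in A}\|\hat g_k-g_k^\theta\|^2 .$$
For $A=\{1\}$ this is the $\chi^2$-type loss on the pair law $Q_\theta^{Y,2}$. Let $\mathcal R_\pi(D)$ be the Bayes risk. It is at most $C\varepsilon^4$.

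**Theorem 4.1.** *Assume (H1)–(H3). In each of the three cases, for every prior $\pi$ and every $\delta\in(0,1/2]$,*
$$(1-\delta)\,\mathcal R_\pi(\mathcal G_{(1+\delta)n})-\omega\ \le\ \mathcal R_\pi(D)\ \le\ (1+\delta)\,\mathcal R_\pi(\mathcal G_{(1-\delta)n})+\omega,$$
*where $\omega=C\Delta_D/(n\delta)$.*

*Proof.* Let $w=\sqrt{1\pm\delta}$. Let $I(w)$ be the mutual information of the experiment obtained from $\mathcal G_n$ by replacing $n$ with $w^2n$ at the lags in $A$. Define
$$\ell^w_\eta=\ell_\eta+(w-1)\sum_{k\in A}\ell_{k,\eta}+n(w^2-w)\sum_{k\in A}\alpha_k(\eta).$$
When each $\ell_k$ is replaced by $\tilde\ell_k$, this becomes the log-likelihood ratio of the modified Gaussian experiment, restricted to lags at most $h$. For fixed $\theta$ the last term is deterministic and can be absorbed into the measure $\pi$. Proposition 3.2 therefore gives
$$I(w)=\mathbb E\Big[\ell^w_\theta-\log\int e^{\ell^w_\eta}\pi(d\eta)\Big]+O(\Delta_D).$$

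Let $\theta'$ be drawn from $\pi(\cdot|D)$, independently of $\theta$ given $D$. The variational formula for relative entropy gives
$$\mathbb E\log\int e^{\ell^w_\eta}\pi(d\eta)\ge\mathbb E\,\ell^w_{\theta'}-I_\pi(D).$$
The pairs $(\theta,D)$ and $(\theta',D)$ have the same law (Nishimori's identity). Hence $\mathbb E\ell_{k,\theta}=\mathbb E\ell_{k,\theta'}$ for $k\le h$. Moreover
$$\sum_{k\in A}\mathbb E[\alpha_k(\theta)-\alpha_k(\theta')]=\frac12\sum_{k\in A}\mathbb E\|g_k^\theta-g_k^{\theta'}\|^2=\mathcal R_\pi(D).$$
Theorem 3.1 gives $I_\pi(D)\le I(1)+C\Delta_D$. Combining these facts,
$$I(w)-I(1)\le n(w^2-w)\,\mathcal R_\pi(D)+C\Delta_D.\tag{4.1}$$

By the formula of Guo, Shamai and Verdú [8], the derivative of $I(w)$ with respect to $w^2$ is $n/2$ times the Bayes risk of the modified experiment. This risk is nonincreasing in the sample size at each lag. For both $w>1$ and $w<1$ it follows that
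$$I(w)-I(1)\ge\frac n2(w^2-1)\,\mathcal R_\pi(\mathcal G_{w^2n}).$$
Insert this in (4.1) and divide by $nw(w-1)$, reversing the inequality if $w<1$. The factor $(w+1)/(2w)$ lies in $[1-\delta,1+\delta]$, and both bounds follow. ∎

### 4.2. Comparison estimator by estimator

**Lemma 4.2.** *Let $\mathcal E,\mathcal E'$ be two of the experiments above, and suppose that $\mathcal R_\pi(\mathcal E)\le c\,\mathcal R_\pi(\mathcal E')+\omega$ for every prior. For every estimator in $\mathcal E'$, with risk function $R(\theta)$, there is an estimator in $\mathcal E$ whose risk is at most $cR(\theta)+\omega$ for all $\theta$.*

*Proof.* By projection, we may restrict to estimators with values in the closed convex hull of $\{(g_k^\theta)_{k\in A}:\theta\in\Theta\}$. The experiment $\mathcal E$ is dominated by a probability measure. Its estimators form a convex, weakly compact subset of the corresponding $L^2$ space, and each risk $R_{\hat g}(\theta)$ is convex and weakly lower semicontinuous in $\hat g$. Fan's minimax theorem [7], with $\pi$ ranging over finitely supported priors, gives
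$$\min_{\hat g}\sup_\pi\int(R_{\hat g}-cR)\,d\pi=\sup_\pi\min_{\hat g}\int(R_{\hat g}-cR)\,d\pi\le\omega.\qquad∎$$

Say that an estimator *matches* another if its risk exceeds that of the other by at most $o(\varepsilon^4)$, uniformly on $\Theta$.

**Theorem 4.3.** *Assume (H1)–(H3) and (R).*

(i) *Let $A$ be a fixed finite set and let $h\to\infty$. Every estimator based on $Y_{[0,n]}$ is matched by one based on the tables $\mathsf N_1,\dots,\mathsf N_h$ of $(1+o(1))n$ observations.*

(ii) *Let $A=\{1\}$. Suppose that throughout $\Theta$*
$$P(i,j)=\lambda1_{i=j}+(1-\lambda)\mu(j)$$
*for a fixed $\lambda$ with $0<|\lambda|<1$. This covers every two-state chain with second eigenvalue $\lambda$. Then every estimator based on $L_n^{Y,2}$ is matched by one based on a sequence of length $(1-\lambda^2+o(1))n$. Conversely, every estimator based on $Y_{[0,n]}$ is matched by one based on $L_{n'}^{Y,2}$, with $n'=(1+o(1))n/(1-\lambda^2)$.*

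*Proof.* Let $\delta\to0$ so slowly that $\omega=o(\varepsilon^4)$ in Theorem 4.1. For (i), combine the lower bound in case (a) with the upper bound in case (b), the latter at sample size $\lceil(1+\delta)n/(1-\delta)\rceil$. Then apply Lemma 4.2.

In (ii) we have $g_k^\theta=\lambda^{k-1}g_1^\theta$. A sufficient statistic for $\mathcal G_n^\infty$ is therefore
$$\sqrt{1-\lambda^2}\sum_k\lambda^{k-1}\big(\sqrt n\,g_k^\theta+W_k\big)=\sqrt{\frac n{1-\lambda^2}}\;g_1^\theta+W,$$
with $W$ standard Gaussian. So $\mathcal G_n^\infty$ is equivalent to $\mathcal G^1_{n/(1-\lambda^2)}$. Argue as for (i), using cases (a) and (c) in both orders. ∎

## 5. The exact minimax risk

### 5.1. A matrix equation for the risk

Fix $m$, a matrix $P$ satisfying (H1), and vectors $\beta_1,\dots,\beta_m\in\mathbb R^r$ with $\sum_i\mu(i)\beta_i=0$. Consider the emission laws
$$q_i(y)=q(y)\big(1+\sigma\,\beta_i^TF(y)\big).$$
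The unknown parameter is $F:S\to\mathbb R^r$. Its coordinates are centered and orthonormal in $L^2(q)$, and $\max_y|F(y)|\le K$.

Any emission laws satisfying (H2) can be written in this form, with $r\le m-1$ and some $K$. Knowing $\sigma$ and $(\beta_i)$ amounts to knowing the Gram matrix of the $f_i$. We have
$$g_k(a,b)=\sigma^2F(a)^T\Gamma_kF(b),\qquad\Gamma_k=\mathbb E\big[\beta_{X_0}\beta_{X_k}^T\big].$$
Let $q,\sigma,K,n$ depend on $N\to\infty$, and assume

**(H4)** *$K\ge\log N/\sqrt{N\min q}$, $\ \sigma K^5\to0$, $\ \log n=o(N)$ and $\ n\sigma^4/N\to\gamma\in(0,\infty)$.*

For uniform $q$ and $K=\log N$, the smallness condition is $\sigma=o(\log^{-5}N)$.

For $1\le h\le\infty$, let $V_h$ be the largest solution, among symmetric matrices $0\le V<\mathrm{Id}$, of
$$(\mathrm{Id}-V)^{-1}=\mathrm{Id}+\gamma\sum_{k=1}^h\big(\Gamma_kV\Gamma_k^T+\Gamma_k^TV\Gamma_k\big).\tag{5.1}$$
Its existence is shown below. Put
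$$\Lambda_h=2\max\Big\{\sum_{k=1}^h\operatorname{tr}(V\Gamma_kV\Gamma_k^T):\ V\ge0,\ \|V\|_F=1\Big\}.$$

**Theorem 5.1.** *In this model, under (H4), for every fixed lag $k$,*
$$\lim_{N\to\infty}\ \inf_{\hat g(Y_{[0,n]})}\ \sup_F\ \sigma^{-4}\,\mathbb E\|\hat g-g_k\|^2=\|\Gamma_k\|_F^2-\operatorname{tr}(V_\infty\Gamma_kV_\infty\Gamma_k^T).$$
*The limit is the same for estimators based on $\mathsf N_1,\dots,\mathsf N_h$ with $h\to\infty$. For the table of consecutive pairs,*
$$\lim_{N\to\infty}\ \inf_{\hat g(L_n^{Y,2})}\ \sup_F\ \sigma^{-4}\,\mathbb E\|\hat g-g_1\|^2=\|\Gamma_1\|_F^2-\operatorname{tr}(V_1\Gamma_1V_1\Gamma_1^T).$$
*Finally, $V_h\ne0$ if and only if $\gamma\Lambda_h>1$. In that case $\operatorname{tr}(V_h\Gamma_kV_h\Gamma_k^T)>0$ for some $k\le h$.*

The estimator $\hat g=0$ has normalized risk $\|\Gamma_k\|_F^2$. In the minimax sense, learning thus begins at $n\sim N/(\sigma^4\Lambda_\infty)$ for the sequence and at $n\sim N/(\sigma^4\Lambda_1)$ for $L_n^{Y,2}$.

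### 5.2. Proof of Theorem 5.1

We use the following case of [5, Theorem 1.1].

*Let $\Xi$ be a random $d\times r$ matrix with $\|\Xi\|_F^2\le dr$, and let $\Gamma'_1,\dots,\Gamma'_h$ be finitely many fixed $r\times r$ matrices. For $t\ge0$ and $B\ge0$, observe the matrices $\sqrt{2t/d}\;\Xi\Gamma'_k\Xi^T$ and $\Xi\sqrt{2B}$ in independent standard Gaussian noise. Let $\mathsf F_d(t,B)$ be $1/d$ times the log-likelihood ratio of the marginal law of these observations against pure noise. Suppose that $\mathbb E\mathsf F_d(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $\mathbb E\sup_{\mathcal K}|\mathsf F_d-\mathbb E\mathsf F_d|^2\to0$ for every compact set $\mathcal K$. Then*
$$\mathbb E\mathsf F_d(t,0)\to\sup_{V\ge0}\inf_{B\ge0}\Big\{\psi(B)-\operatorname{tr}(VB)+t\sum_k\operatorname{tr}(V\Gamma'_kV\Gamma_k'^T)\Big\}.\tag{5.2}$$

**Step 1: the Gaussian information.** Drop the constraint $|F|\le K$ for the moment. Give $F$ the uniform law on orthonormal $r$-frames in the space of centered functions, which has dimension $d=N-1$. Let $\Xi/\sqrt d$ be the matrix of $F$ in an orthonormal basis. Apart from pure noise, the Gaussian experiment observes
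$$\sqrt{\gamma_k/d}\;\Xi\Gamma_k\Xi^T+W_k,\qquad k\le h,$$
with $\gamma_k=n\sigma^4/d$. We now let $(\gamma_k)$ be any fixed bounded positive sequence.

Appendix 8.3 verifies the hypotheses of (5.2) with
$$\psi(B)=\operatorname{tr}B-\tfrac12\log\det(\mathrm{Id}+2B).$$
The infimum of $\psi(B)-\operatorname{tr}(VB)$ is $\frac12[\operatorname{tr}V+\log\det(\mathrm{Id}-V)]$ if $V<\mathrm{Id}$, and $-\infty$ otherwise. Take $t=1/2$ and $\Gamma'_k=\sqrt{\gamma_k}\,\Gamma_k$. The mutual information $I$ then satisfies
$$\frac{2I}d\to\sum_{k\le h}\gamma_k\|\Gamma_k\|_F^2-\max_{0\le V<\mathrm{Id}}\Phi(V),\tag{5.3}$$
where
$$\Phi(V)=\sum_{k\le h}\gamma_k\operatorname{tr}(V\Gamma_kV\Gamma_k^T)+\operatorname{tr}V+\log\det(\mathrm{Id}-V).$$
Since $\Gamma_k$ decays geometrically, truncation extends (5.3) to $h=\infty$.

**Step 2: the maximizer is unique.** Put
$$\mathcal S(V)=\sum_{k\le h}\gamma_k\big(\Gamma_kV\Gamma_k^T+\Gamma_k^TV\Gamma_k\big).$$
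The map $V\mapsto\mathrm{Id}-(\mathrm{Id}+\mathcal S(V))^{-1}$ preserves the order of nonnegative matrices. Its iterates from $\mathrm{Id}$ decrease to a fixed point $V_*$, which dominates every other fixed point. When all $\gamma_k$ equal $\gamma$, this is $V_h$.

Let $V$ maximize $\Phi$, and let
$$E=\mathcal S(V)+\mathrm{Id}-(\mathrm{Id}-V)^{-1}$$
be the gradient at $V$. Optimality on the cone gives $E\le0$ and $EV=0$. For $v\in\ker V$ we have $v^TEv=v^T\mathcal S(V)v\ge0$, so $Ev=0$. Thus $E=0$, and $V$ is a fixed point.

At any fixed point,
$$\sum_{k\le h}\gamma_k\operatorname{tr}(V\Gamma_kV\Gamma_k^T)=\tfrac12\operatorname{tr}\big(V^2(\mathrm{Id}-V)^{-1}\big),\tag{5.4}$$
and hence
$$\Phi(V)=\sum_{j\ge3}\Big(\frac12-\frac1j\Big)\operatorname{tr}V^j .$$
This is strictly increasing in each eigenvalue of $V$. So $V_*$ is the only maximizer, and it depends continuously on $(\gamma_k)$.

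When all $\gamma_k$ equal $\gamma$, we have
$$\Phi(V)\le\tfrac12(\gamma\Lambda_h-1)\|V\|_F^2-\sum_{j\ge3}\frac{\operatorname{tr}V^j}j,$$
with equality along the ray that defines $\Lambda_h$. Therefore $V_h\neq0$ exactly when $\gamma\Lambda_h>1$. Together with (5.4), this proves the last assertions of the theorem.

**Step 3: the Gaussian risk.** By uniqueness of the maximizer, the limit in (5.3) is differentiable in $\gamma_k$, with derivative
$$\|\Gamma_k\|_F^2-\operatorname{tr}(V_*\Gamma_kV_*\Gamma_k^T).$$
By [8], $2I/d$ is concave in $\gamma_k$, and its derivative is the normalized Bayes risk for $g_k$. Derivatives of concave functions converge wherever the limit is differentiable. The Bayes risk therefore converges to the displayed quantity. Call it $R(\gamma)$ when all $\gamma_k$ equal $\gamma$. By monotonicity of the risk and continuity of $R$, the limit is the same when $n\sigma^4/d$ merely tends to $\gamma$.

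The orthogonal group acts transitively on frames and preserves the loss. Hence the posterior mean has the same normalized risk $R(\gamma)+o(1)$ at every $F$.

**Step 4: back to the HMM.** Assumption (H3) holds with $\varepsilon=\sigma K\max_i|\beta_i|$, and (H4) gives $\Delta_D=o(N)$ in all three cases. So $\omega=o(\sigma^4)$ for fixed $\delta$. By Step 3, Theorem 4.1 and Lemma 4.2, the normalized minimax risk is at most
$$(1+\delta)R((1-\delta)\gamma)+o(1).$$

For the lower bound, note that evaluation at $y$ has norm at most $q(y)^{-1/2}$ on $L^2(q)$. Concentration on the sphere gives, under the uniform prior,
$$\mathbb P\big(\max_y|F(y)|>K\big)\le2rN\,e^{-c\log^2N}\to0,$$
with $c>0$ depending only on $r$. The normalized loss of a posterior mean is bounded, so conditioning the prior on $|F|\le K$ changes the normalized Bayes risk by $o(1)$. Theorem 4.1 then gives the lower bound
$$(1-\delta)R((1+\delta)\gamma)-o(1).$$
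Let $\delta\to0$. ∎

## 6. Examples

All three examples are in the setting of Section 5.

### 6.1. Example 1: two hidden states

Let $\lambda=1-p_{12}-p_{21}\neq0$, and normalize $\mathbb E\beta_{X_0}^2=1$. Then $r=1$, $\Gamma_k=\lambda^k$ and
$$\Lambda_1=2\lambda^2,\qquad\Lambda_\infty=\frac{2\lambda^2}{1-\lambda^2},\qquad V_h=\Big(1-\frac1{\gamma\Lambda_h}\Big)_+ .$$
The normalized minimax risk for the pair law is $\lambda^2(1-V_h^2)$.

For $\lambda=0.9$, the table $L_n^{Y,2}$ is worth $19\%$ of the observations. At the sample size where it first becomes useful, the full sequence already removes a fraction $\lambda^4\approx0.66$ of the risk.

### 6.2. Example 2: reversible chains

If $P$ is reversible, then $\Gamma_1$ is symmetric. Let $c_j$ be its nonzero eigenvalues. For $h=1$, the iteration of Step 2 stays diagonal in an eigenbasis of $\Gamma_1$. The normalized minimax risk from $L_n^{Y,2}$ is therefore
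$$\sum_jc_j^2\Big[1-\Big(1-\frac1{2\gamma c_j^2}\Big)_+^2\Big].$$

### 6.3. Example 3: two interleaved chains

Let the signs $(s_{2t})$ and $(s_{2t+1})$ be independent symmetric two-state chains with eigenvalue $\lambda$, where $0<|\lambda|<1$. Take $X_t=(s_{t-1},s_t)$ and $\beta_{X_t}=s_t$. Then $\Gamma_{2j}=\lambda^j$ and $\Gamma_{2j+1}=0$.

Theorem 3.1 gives $I_\pi(L_n^{Y,2})=o(N)$ for every prior and every $\gamma$. Yet the lagged tables allow nontrivial estimation of $g_2$ as soon as $\gamma>(1-\lambda^2)/(2\lambda^2)$.

## 7. Comparison of the pair tables with the full sequence

In the regime (R), dimension 2 is enough, provided that non-contiguous pairs are kept. The sum over lags of the 2-dimensional relative entropies can replace the log-likelihood at a cost of $o(N)$ nats. Keeping only $L_n^{Y,2}$ discards exactly the Gaussian observations at lags $2,3,\dots$. To leading order, the Eulerian structure of the table restores none of them.

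The results have the following limits.

1. The equivalence concerns mutual information and quadratic risk. We do not claim that the Le Cam distance tends to zero.
2. For fixed small $\varepsilon$ and $n\varepsilon^4\asymp N$, Theorem 3.1 gives an error $O(\varepsilon N)$ in cases (a) and (c), and not an exact equivalence.
3. The marginal $q$ is known throughout. Section 5 also takes $P$ and the Gram matrix as known.
4. The tables are computed in one pass, but we give no bound on the running time of the optimal estimators.

## 8. Appendix

### 8.1. Proof of Proposition 3.2

Write $\sum_kw_k\ell_{k,\eta}=\sum_{t=1}^n\xi_t(\eta)$, where
$$\xi_t=\sum_{k\le t}w_k\log(1+G_{t,k}),\qquad G_{t,k}(\eta)=g_k^\eta(Y_{t-k},Y_t).$$
By (2.2), $|\xi_t|\le C\varepsilon^2$. In law, $\sum_kw_k\tilde\ell_{k,\eta}=\sum_{t=1}^n\tilde\xi_t(\eta)$, where
$$\tilde\xi_t(\eta)=\sum_kw_k\big(\alpha_k(\eta)+\langle W_{t,k},g_k^\eta\rangle\big)$$
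and the $W_{t,k}$ are standard Gaussian vectors, independent of each other and of $Y$.

For a function $x$ on $\Theta$, let $\Psi(x)=\log\int e^xd\pi$, and let $\pi_x$ be the probability proportional to $e^x\pi$. Put
$$x_t=\sum_{s<t}\xi_s+\sum_{s>t}\tilde\xi_s .$$
By telescoping, it suffices to prove
$$\big|\mathbb E\Psi(x_t+\xi_t)-\mathbb E\Psi(x_t+\tilde\xi_t)\big|\le C(\varepsilon^5+\rho^{2t}\varepsilon^4).\tag{8.1}$$

**Step 1: expansion.** Taylor's formula gives
$$\Psi(x+\xi)=\Psi(x)+\pi_x(\xi)+\tfrac12\operatorname{Var}_{\pi_x}(\xi)+\mathrm{Rem}.$$
The third derivative along the segment is a third centered moment under $\pi_{x+s\xi}$. Since $1/\pi_x(e^{s\xi})\le\pi_x(e^{-s\xi})$,
$$|\mathrm{Rem}|\le C\,\pi_x\big(|\xi|^3e^{|\xi|}\big)\,\pi_x\big(e^{|\xi|}\big).$$
For $\xi=\xi_t$ this is $O(\varepsilon^6)$. For $\xi=\tilde\xi_t$ its expectation is $O(\varepsilon^6)$, because $\tilde\xi_t$ is independent of $x_t$ and each $\tilde\xi_t(\eta)$ is Gaussian with mean and variance $O(\varepsilon^4)$.

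Thus, up to $O(\varepsilon^6)$, the quantity $\mathbb E\Psi(x_t+\xi_t)-\mathbb E\Psi(x_t)$ equals
$$\mathbb E\Big[\sum_{k\le t}w_k\,\pi_{x_t}\big(G_{t,k}-\tfrac12G_{t,k}^2\big)+\frac12\sum_{j,k\le t}w_jw_k\operatorname{Cov}_{\pi_{x_t}}(G_{t,j},G_{t,k})\Big].\tag{8.2}$$
Its Gaussian counterpart equals, up to $O(\varepsilon^6)$,
$$\mathbb E\Big[\sum_kw_k\,\pi_{x_t}(\alpha_k)+\frac12\sum_kw_k^2\Big(\pi_{x_t}\big(\|g_k\|^2\big)-\|\pi_{x_t}(g_k)\|^2\Big)\Big].\tag{8.3}$$

**Step 2: removing the recent past.** Delete $\xi_{t-k},\dots,\xi_{t-1}$ from $x_t$, with $\xi_0=0$. This changes $\pi_{x_t}$ by $O(k\varepsilon^2)$ in total variation. The resulting measure depends only on $\mathcal F_{t-k-1}$ and on the Gaussian variables.

Let $T(\eta,\eta')$ be a function of the observations, and let $\bar T(\eta,\eta')$ be deterministic. Suppose that both are bounded by $b_1$ and that $|\mathbb E[T|\mathcal F_{t-k-1}]-\bar T|\le b_2$. It follows that
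$$\big|\mathbb E\,\pi_{x_t}^{\otimes2}(T-\bar T)\big|\le Ck\varepsilon^2b_1+b_2.\tag{8.4}$$
To estimate $b_2$ we use a consequence of Lemma 2.1: given $\mathcal F_{t-k-1}$, the law of $(Y_{t-k},\dots,Y_t)$ is within $Ck\varepsilon^2$ of $q^{\otimes(k+1)}$ in total variation.

**Step 3: the quadratic terms.** For $j\le k$, take
$$T=G_{t,j}(\eta)G_{t,k}(\eta'),\qquad\bar T=1_{j=k}\langle g_k^\eta,g_k^{\eta'}\rangle .$$
Here $\bar T$ is the mean of $T$ under $q^{\otimes(k+1)}$. So (8.4) gives an error $O(k\rho^{j+k}\varepsilon^6)$. The same holds with $\eta'$ replaced by $\eta$.

**Step 4: the linear terms.** Since $x_t$ does not involve $Y_t$, we may first replace $G_{t,k}$ by
$$T=\mathbb E[G_{t,k}|\mathcal F_{t-1}]=\sum_yq(y)u_t(y)g_k^\eta(Y_{t-k},y)=O(\rho^k\varepsilon^4).$$
Substitute the expansion of $u_t$ from Lemma 2.1, with an error $O(\rho^k\varepsilon^5)$. If $Y_{t-k},\dots,Y_{t-1}$ are replaced by independent letters of law $q$, centering in $Y_{t-k}$ kills every term of that expansion except the one of lag $k$. Hence
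$$\mathbb E[T|\mathcal F_{t-k-1}]=\langle g_k^\theta,g_k^\eta\rangle+O(k\rho^k\varepsilon^5),$$
and (8.4) gives an error $O(k\rho^k\varepsilon^5)$.

After summing over $j$ and $k$, (8.2) equals the part $k\le t$ of (8.3) up to $O(\varepsilon^5)$. The part $k>t$ is $O(\rho^{2t}\varepsilon^4)$. This proves (8.1). ∎

### 8.2. Proof of (3.3)

All expectations below are conditional on $\mathcal F_{t-1}$. Put $a=Y_{t-1}$ and $x=(n-t+1)q(a)$. For $\varphi:S\to\mathbb R$ let
$$\Sigma_\varphi=\sum_{s=t}^n\zeta_s,\qquad\zeta_s=1_{Y_{s-1}=a}\,\varphi(Y_s).$$
Then $Z_t-1=\Sigma_\chi/\Sigma_1$, where $\chi=p_t/M(a,\cdot)-1$. We have $\Sigma_1\ge1$, $M\chi(a)=0$ and, by Lemma 2.1, $|\chi|\le C\varepsilon^2$. This already gives (3.3) when $x\le1$. Assume now that $x>1$.

Let $|\varphi|\le1$. By (2.1), for $s>s'\ge t-1$,
$$\big|\mathbb E[\zeta_s|\mathcal F_{s'}]-q(a)M\varphi(a)\big|\le C\rho^{s-s'}.$$
Also $\mathbb E|\zeta_s|\le2q(a)$ for $s>t$. Hence $|\operatorname{Cov}(\zeta_{s'},\zeta_s)|\le Cq(a)\rho^{s-s'}$ for $t<s'\le s$. Summing,
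$$|\mathbb E\Sigma_\varphi-xM\varphi(a)|\le C,\qquad\operatorname{Var}\Sigma_\varphi\le Cx .$$
In particular
$$|\mathbb E\Sigma_\chi|\le C\varepsilon^2,\qquad\mathbb E\Sigma_\chi^2\le C\varepsilon^4x,\qquad\mathbb E(\Sigma_1-x)^2\le Cx .$$
Now use the identity
$$\frac{\Sigma_\chi}{\Sigma_1}=\frac{\Sigma_\chi}x-\frac{\Sigma_\chi(\Sigma_1-x)}{x^2}+\frac{\Sigma_\chi}{\Sigma_1}\,\frac{(\Sigma_1-x)^2}{x^2}.$$
Each term has expectation $O(\varepsilon^2/x)$. For the second this follows from the Cauchy–Schwarz inequality, and for the third from $|\Sigma_\chi/\Sigma_1|\le C\varepsilon^2$. ∎

### 8.3. The hypotheses of (5.2)

Realize the uniform frame as $\Xi=G(G^TG/d)^{-1/2}$, where $G$ is a standard Gaussian $d\times r$ matrix. Then $\|\Xi\|_F^2=dr$ and $\mathbb E\|\Xi-G\|_F^2=o(d)$. The entries of $\Xi$ and of $G$ have the same means and covariances.

Let $W$ be an independent standard Gaussian matrix. The mutual information of $\Xi$ and $\Xi\sqrt{2B}+W$ is then $\frac d2\log\det(\mathrm{Id}+2B)$ minus the relative entropy of the law of $\Xi\sqrt{2B}+W$ with respect to that of $G\sqrt{2B}+W$. By convexity, this relative entropy is at most
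$$\tfrac12\,\mathbb E\|(\Xi-G)\sqrt{2B}\|_F^2=o(d).$$
Since $\mathbb E\mathsf F_d(0,B)$ is $\operatorname{tr}B$ minus $1/d$ times the mutual information, we obtain the stated $\psi$.

By rotation invariance, the conditional law of $\mathsf F_d$ given $\Xi$ does not depend on $\Xi$. Given $\Xi$, the variable $\mathsf F_d(t,B)$ is a Lipschitz function of the noise, with constant $O(d^{-1/2})$ on compact sets of $(t,B)$. Its variance is therefore $O(1/d)$.

Finally, on compact sets $\mathsf F_d$ is Lipschitz in $(\sqrt t,\sqrt B)$ with constant
$$O\Big(1+d^{-1/2}\sum_k\|W_k\|_{\mathrm{op}}+d^{-1/2}\|W\|_F\Big),$$
which is bounded in $L^2$. Approximating the compact set by a finite net gives the required uniform concentration. ∎
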